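\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Bin}{\mathsf{Binomial}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\title{Optimal One-Run Privacy Auditing, With or Without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact worst-case probability that a one-run privacy audit rejects a private
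algorithm, for arbitrarily weighted guesses and under approximate DP, $f$-DP, or R\'enyi DP.
Our bound holds even if the auditor learns the true membership of each canary before deciding
whether, and how, to guess the next one. The proof is a rearrangement argument on the hypercube
that removes this feedback at no cost in privacy. We also show that every $f$-DP guarantee has a
single explicit worst-case distribution of correct guesses in the increasing convex order.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits what an algorithm can reveal about one person.
An algorithm $M$ is $(\eps,\delta)$-DP if
\[ \PP[M(x)\in E]\le e^\eps\,\PP[M(x')\in E]+\delta \]
for every event $E$ and all datasets $x,x'$ that differ in the presence of one record.
A \emph{privacy audit} tries to refute such a claim by experiment.

Steinke, Nasr, and Jagielski \cite{SNJ} showed how to do this with one run of $M$. They include
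each of $m$ records (``canaries'') according to a fair coin $S_i\in\{-1,+1\}$ and turn the output
into weighted guesses $T\in[-1,1]^m$. Their main theorem \cite[Theorem 5.2]{SNJ} concerns the
score $W=\sum_i\max\{0,T_iS_i\}$ and states that
\begin{equation}\label{eq:snj}
 \PP[W\ge v]\le\beta+2m\delta\alpha,\qquad \beta=\PP[\check W\ge v],\qquad
 \alpha=\max_{i\in[m]}\frac{\PP[v-i\le\check W<v]}{i},
\end{equation}
where $\check W$ stochastically dominates the score of randomized response.

This bound is not tight for $\delta>0$, and it uses only one pair $(\eps,\delta)$. It also requires
all guesses to be made at once, which is costly when canaries interfere with each other \cite{KSL}.
For example, suppose $M$ releases each product $S_{2j-1}S_{2j}$ with Gaussian noise. Any guess
based on the output alone is correct with probability exactly $1/2$. An auditor who is first told
$S_{2j-1}$, however, holds a noisy copy of $S_{2j}$. So we ask:
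\begin{quote}
\emph{What is the best possible bound, and how much must it be weakened if the auditor learns the
answers as it goes?}
\end{quote}

\subsection{Our Contributions}

\textbf{Our approach (\S\ref{sec:procedure}):}
After seeing the output, our auditor orders the canaries and visits them one at a time. It chooses
the sign and the weight of each guess (or abstains), and is then shown the true bit.

\textbf{Our analysis (\S\ref{sec:theory}):}
We prove that this feedback costs nothing. For every algorithm and every such auditor, there is an
algorithm with the same privacy guarantees against which an auditor \emph{without} feedback does
at least as well (Proposition \ref{prop:general}). This holds for all privacy parameters at once,
and a version of it holds for biased coins.

\textbf{Our results (\S\ref{sec:theory}, \S\ref{sec:examples}):}
Theorem \ref{thm:main} replaces \eqref{eq:snj} by the optimal bound, for all weights, for every
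$f$-DP or R\'enyi DP guarantee, and with feedback allowed. For $r$ unweighted guesses this bound is
a convex program in $r+1$ variables. For a single pair $(\eps,\delta)$ it is a formula, whose
$\delta$ term is smaller than that of \eqref{eq:snj} by a factor of at least $(e^\eps+1)(1-\beta)$.
Theorem \ref{thm:convex} identifies the $f$-DP counterpart of the binomial distribution: one
explicit distribution that is the worst case for every increasing convex function of the score.

\section{Our Auditing Procedure}\label{sec:procedure}

\begin{algorithm}[h]
\caption{One-Run Auditor with Feedback}\label{alg:audit}
\begin{algorithmic}[1]
\State Sample $S$ uniformly from $C:=\{-1,+1\}^m$.
\State Train once, including canary $i$ if and only if $S_i=+1$. Call the output $Y=M(S)$.
\State Using $Y$, choose an order for the canaries and a rejection region $A_Y\subseteq C$.
\For{each canary $i$ in this order}
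 \State Using $Y$ and the bits seen so far, choose a sign $\tau_i$ and an unused rank $\sigma_i\in[m]$.
 \State Look at $S_i$ and record $Z_{\sigma_i}=\tau_iS_i$.
\EndFor
\State \textbf{Reject} the privacy claim if $Z\in A_Y$.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:audit}, rank $1$ marks the most confident guess, and $Z_k=+1$ means that the
guess of rank $k$ was correct. We call any such auditor \emph{adaptive}, and we call it
\emph{oblivious} if it ignores the bits it has seen. Our only requirement on the rejection region
is that better results cannot undo a rejection.

\begin{definition}
A set $A\subseteq C$ is \emph{regular} if it is closed under both of the following operations.
\begin{itemize}
\item[(R1)] Changing an entry from $-1$ to $+1$.
\item[(R2)] Changing $(z_k,z_l)$ from $(-1,+1)$ to $(+1,-1)$, where $k<l$.
\end{itemize}
\end{definition}

For weights $t_1\ge\dots\ge t_m\ge0$, the set
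\begin{equation}\label{eq:halfspace}
 A_{t,v}=\Big\{z\in C:\sum_k t_k\,\II[z_k=+1]\ge v\Big\}
\end{equation}
is regular, and $Z\in A_{t,v}$ is the event $W\ge v$ for the guesses $T_i=\tau_it_{\sigma_i}$.
Since $t$ and $v$ may depend on $Y$, every audit covered by \eqref{eq:snj} is an oblivious instance
of Algorithm \ref{alg:audit}. Unions of regular sets are regular, so we also cover auditors who try
several numbers of guesses and report the best.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Fix a privacy guarantee. The largest rejection probability over all private algorithms and all
adaptive auditors is attained by an oblivious auditor. It is the value of an explicit convex
program.
\end{theorem}

The value of this program is therefore the smallest significance level that can validly be claimed
for the test. Tests are converted into lower bounds on the privacy parameters as in
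\cite[\S4.3]{SNJ}.

\section{Related Work}

The closest bound to ours is due to Mahloujifar, Melis, and Chaudhuri \cite{MMC}. For oblivious,
unweighted guesses under $f$-DP, they prove inequalities relating the probabilities of $w$ and
$w-1$ correct guesses \cite[Theorem 9]{MMC}, and derive a recursive tail bound from them. The
constraints \eqref{eq:Q} below are a two-sided form of their inequalities. Their tail bound is not
exact (\S\ref{sec:examples}), and their inequalities do not survive feedback (\S\ref{sec:pure}).

Auditing with feedback was proposed by Keinan, Shenfeld, and Ligett \cite{KSL}, who focus on pure
DP. The example in our introduction is a variant of their XOR example.

Xiang et al.\ \cite[Theorem 1]{XWXTW} state that independent $f$-DP channels are the worst case.
This would give a smaller bound than ours, but we give a counterexample in \S\ref{sec:examples}.
Other work extends the analyses of \cite{SNJ,MMC} to general priors \cite{SAHBS} and observational
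data \cite{CEBB}, uses a Gaussian model of the scores of DP-SGD \cite{AWSMZ}, or corrects for
choosing the number of guesses after the fact \cite{DAACP}.

Our tools are classical. Polarization, also known as compression or shifting, is standard in
analysis and extremal set theory \cite{BT,Frankl}. Proposition \ref{prop:variant} uses the standard
monomials of a set system \cite{ARS,MR}. The recursion in Theorem \ref{thm:convex} resembles both
that of \cite{MMC} and the construction of canonical noise distributions \cite{AV}. Deriving tail
bounds from a convex ordering is also a known technique; see \cite{Bentkus}.

\section{Background}

\subsection{Differential Privacy}
Write $x_+=\max\{x,0\}$. An \emph{edge} is an ordered pair of points of $C$ that differ in exactly
one coordinate; there are $m2^m$ edges. For distributions $P,P'$ and $\lambda\ge0$, let
$H_\lambda(P\|P')=\int(\mathrm dP-\lambda\,\mathrm dP')_+$. An algorithm $M:C\to\mathcal Y$ is
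$(\eps,\delta)$-DP exactly when $H_{e^\eps}(M(s)\|M(s'))\le\delta$ for every edge $(s,s')$.

\begin{definition}
A \emph{guarantee} is a nonempty set $\cG\subseteq[0,\infty)\times[0,1]$. An algorithm
\emph{satisfies} $\cG$ if it is $(\eps,\delta)$-DP for all $(\eps,\delta)\in\cG$.
\end{definition}

For a symmetric trade-off function $f$ with convex conjugate $f^*$, being $f$-DP is equivalent to
satisfying $\{(\eps,1+f^*(-e^\eps)):\eps\ge0\}$ \cite{DRS}.

For $\gamma>1$, the definition of $(\gamma,\check\eps)$-R\'enyi DP \cite{Mironov} requires
$\int(\mathrm dM(s))^\gamma(\mathrm dM(s'))^{1-\gamma}\le e^{(\gamma-1)\check\eps}$ on every edge.
It is related to $H_\lambda$ by the identity
\begin{equation}\label{eq:renyi}
 a^\gamma b^{1-\gamma}=\gamma(\gamma-1)\int_0^\infty\lambda^{\gamma-2}(a-\lambda b)_+\,\mathrm d\lambda .
\end{equation}

\subsection{Stochastic Dominance \& Convex Order}
A random variable $X$ is \emph{stochastically dominated} by $X'$ if $\PP[X\ge v]\le\PP[X'\ge v]$
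for all $v$. Equivalently, $\EE[\phi(X)]\le\EE[\phi(X')]$ for all nondecreasing $\phi$. The weaker
\emph{increasing convex order} asks for this only when $\phi$ is also convex.

\section{Theoretical Analysis}\label{sec:theory}

We treat the auditor's random coins as part of $Y$, which does not affect privacy. The auditor is
then deterministic. Unless stated otherwise, $S$ is uniform on $C$. We write $p=e^\eps/(e^\eps+1)$.

\subsection{Pure DP Analysis}\label{sec:pure}

The case $\delta=0$ is known \cite{SNJ,KSL}. Given $Y$ and the bits seen so far, the next guess is
correct with probability at most $p$. Hence the number of correct guesses out of $r$ is dominated
by $\Bin(r,p)$, with or without feedback. Neither of the two existing arguments for $\delta>0$ can
be carried over in this way.

First, the proof of \eqref{eq:snj} treats a count of failure events as independent of the
dominating Bernoulli variables \cite[Proposition 5.7]{SNJ}. This step is not justified, and
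\eqref{eq:snj} can fail at low thresholds. Let $m=3$ and let $T$ be uniform on $C\setminus\{-S\}$.
This is $(0,1/7)$-DP and $W\ge1$ always holds, yet \eqref{eq:snj} gives
$\frac78+\frac67\cdot\frac18=\frac{55}{56}$. (Corollary \ref{cor:analytic} confirms \eqref{eq:snj}
for unweighted guesses whenever $\beta\le p$, which includes the range used in audits.)

Second, the inequalities of \cite{MMC} imply $2\,\PP[W=2]\le e^\eps\,\PP[W=1]$ when $m=r=2$ and
$\delta=0$. Take randomized response with $\eps>0$. Let the auditor follow the first response, and
follow the second if the first was correct but contradict it otherwise. Then $\PP[W=2]=p^2$ and
$\PP[W=1]=1-p$, so the inequality would read $2p^2\le p$, which is false.

\subsection{General Analysis}

For $\nu:C\to[0,\infty)$, write $\nu(A)=\sum_{z\in A}\nu(z)$ and
\[ \cE_\lambda(\nu)=\sum_{\text{edges }(z,z')}\big(\nu(z)-\lambda\nu(z')\big)_+ . \]
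A collection $(\nu_A)_{A\in\cA}$ of such functions is \emph{admissible} for $\cG$ if
\begin{equation}\label{eq:adm}
 \sum_{A\in\cA}\nu_A(C)=1\qquad\text{and}\qquad
 \sum_{A\in\cA}\cE_{e^\eps}(\nu_A)\le m\delta\quad\text{for all }(\eps,\delta)\in\cG .
\end{equation}
We use the same word for a single distribution $\nu$, viewed as a collection of size one.

\begin{theorem}[Main Result]\label{thm:main}
Let $\cG$ be a guarantee and let $\cA$ be a nonempty family of regular sets.
\begin{enumerate}
\item Let $M$ satisfy $\cG$. For every adaptive auditor that always chooses $A_Y\in\cA$,
\begin{equation}\label{eq:main}
 \PP[Z\in A_Y]\le\max\Big\{\sum_{A\in\cA}\nu_A(A):(\nu_A)_{A\in\cA}\text{ is admissible for }\cG\Big\}.
\end{equation}
Moreover, there is one admissible distribution $\nu$ such that $\PP[Z\in A]\le\nu(A)$ for all
regular sets $A$.
\item For every admissible collection there are an algorithm satisfying $\cG$ and an oblivious
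auditor with $\PP[A_Y=A,\,Z=z]=\nu_A(z)$ for all $A\in\cA$ and $z\in C$. In particular,
\eqref{eq:main} is attained.
\end{enumerate}
\end{theorem}

We first evaluate the bound for unweighted guesses. Fix $r\in[m]$. For a distribution $q$ on
$\{0,\dots,r\}$ and $w\in[r]$, put
\[ a_w=w\,q_w,\qquad b_w=(r-w+1)\,q_{w-1}. \]
Let $\cQ$ be the set of distributions $q$ such that
\begin{equation}\label{eq:Q}
 \sum_{w=1}^r\Big[(a_w-e^\eps b_w)_++(b_w-e^\eps a_w)_+\Big]\le m\delta
 \qquad\text{for all }(\eps,\delta)\in\cG .
\end{equation}

\begin{corollary}[Ternary Guesses]\label{cor:ternary}
Let $M$ satisfy $\cG$. Suppose the auditor visits the canaries in an order chosen from $Y$,
adaptively picks $T_i\in\{-1,0,+1\}$ before seeing $S_i$, and makes at most $r$ nonzero guesses.
Then $W$ is stochastically dominated by some $q\in\cQ$. Conversely, every $q\in\cQ$ is the law of
$W$ for some algorithm satisfying $\cG$ and some oblivious auditor making $r$ guesses. Hence the
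optimal bound is
\[ \PP[W\ge v]\le\max_{q\in\cQ}\sum_{w\ge v}q_w . \]
\end{corollary}

\begin{proof}
Give each nonzero guess a rank in $[r]$. Give each abstention a rank above $r$ while one is
available, and otherwise a rank in $[r]$; its sign is arbitrary. This never gets stuck, because
once the ranks above $r$ are used up, all remaining ranks lie in $[r]$. Then $W\le N(Z)$, where
$N(z)=|\{k\le r:z_k=+1\}|$. The sets $\{N\ge v\}$ are regular. So $W$ is dominated by the law $q$
of $N$ under the distribution $\nu$ from Theorem \ref{thm:main}.

Consider the edges $(z,z')$ with $N(z)=w$ and $N(z')=w-1$. Over these edges, $\nu(z)$ sums to $a_w$
and $\nu(z')$ sums to $b_w$. Over the edges in any one direction $k>r$, both sum to $1$. Since
$x\mapsto x_+$ is subadditive,
\begin{equation}\label{eq:levels}
 \cE_\lambda(\nu)\ge(m-r)(1-\lambda)_++\sum_{w=1}^r\Big[(a_w-\lambda b_w)_++(b_w-\lambda a_w)_+\Big].
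\end{equation}
Thus $q\in\cQ$. If $\nu(z)$ depends only on $N(z)$, then the terms within each group of edges are
equal, and \eqref{eq:levels} is an equality. So every $q\in\cQ$ arises from an admissible $\nu$,
and part 2 of the theorem gives the converse.
\end{proof}

Keeping finitely many of the constraints \eqref{eq:Q} gives a valid bound that is a linear program.
With one constraint we can solve it by hand. For oblivious auditors the resulting upper bound is a
short computation from the inequalities of \cite{MMC}; Theorem \ref{thm:main} is what makes it
valid with feedback.

\begin{corollary}[Analytic Version]\label{cor:analytic}
In Corollary \ref{cor:ternary}, let $\cG=\{(\eps,\delta)\}$ and $v\in[r]$. Let
$\check W\sim\Bin(r,p)$, with $\beta$ and $\alpha$ as in \eqref{eq:snj}. The optimal bound is
\[ \PP[W\ge v]\le\min\{1,\ \beta+m\delta\kappa\},\qquad\text{where}\qquad
 \kappa=\frac{\beta(1-\beta)}{v\,\PP[\check W=v]}\le\frac{2\alpha}{(e^\eps+1)(1-\beta)} . \]
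\end{corollary}

\begin{proof}
Let $\check q$ be the law of $\check W$, so that $w\check q_w=e^\eps(r-w+1)\check q_{w-1}$. For
$q\in\cQ$ write $q_w=h(w)\check q_w$. Then $a_w-e^\eps b_w=w\check q_w\,(h(w)-h(w-1))$. Expanding
$h$ in its increments gives
\[ \sum_{w\ge v}q_w-\beta=\Cov\big(h(\check W),\II[\check W\ge v]\big)
 =\sum_{w=1}^r\kappa_w\,(a_w-e^\eps b_w),\qquad
 \kappa_w=\frac{\Cov(\II[\check W\ge w],\II[\check W\ge v])}{w\check q_w}. \]
The numerator of $\kappa_w$ is $\beta\,\PP[\check W<w]$ for $w\le v$, and
$(1-\beta)\,\PP[\check W\ge w]$ for $w\ge v$. Let
$J_w(u)=\frac1p\big(\frac up\big)^{w-1}\big(\frac{1-u}{1-p}\big)^{r-w}$. The beta integral for
binomial tails gives
\[ \frac{\PP[\check W<w]}{w\check q_w}=\int_p^1J_w(u)\,\mathrm du,\qquad
 \frac{\PP[\check W\ge w]}{w\check q_w}=\int_0^pJ_w(u)\,\mathrm du . \]
Now $J_w(u)$ increases with $w$ when $u>p$ and decreases with $w$ when $u<p$. Hence
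$0\le\kappa_w\le\kappa_v=\kappa$, and \eqref{eq:Q} yields the bound. It is attained by
$h(w)=1-\theta+\theta\,\II[w\ge v]/\beta$ with $\theta=\min\{1,m\delta\beta/(v\check q_v)\}$, for
which the left side of \eqref{eq:Q} equals $\theta v\check q_v/\beta$.

To compare with $\alpha$, let $D$ be distributed as $v-\check W$ given $\check W<v$. Then
$\PP[D\le x]\le\alpha x/(1-\beta)$ for all $x\ge0$, so $\EE[D]\ge(1-\beta)/(2\alpha)$. Summing
$(w-rp)\check q_w=(1-p)(w\check q_w-(w+1)\check q_{w+1})$ over $w\ge v$ shows that
\[ (1-p)\,v\check q_v=\Cov(\check W,\II[\check W\ge v])\ge\beta(1-\beta)\,\EE[D]. \]
Therefore $\kappa\le(1-p)/\EE[D]\le2\alpha(1-p)/(1-\beta)$.
\end{proof}

We turn to the proof of Theorem \ref{thm:main}. A vector of signs $\tau$ and a permutation $\sigma$
define a map $g=(\tau,\sigma)$ of the cube by $(gs)_{\sigma_i}=\tau_is_i$. Given $Y$, an oblivious
auditor has $Z=gS$ for a fixed $g$. An adaptive auditor lets $g$ depend on $S$, so neighboring
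inputs can lead to distant vectors $Z$. We undo this by rearranging the likelihood function.

Let $\pi$ be the law of $S$. We handle two cases together.
\begin{itemize}
\item \emph{Signed case.} This is Algorithm \ref{alg:audit}: $\pi$ is uniform and the regions are
regular. Here $\Gamma$ is the group of all maps $(\tau,\sigma)$.
\item \emph{Unsigned case.} Here $\pi$ is any exchangeable distribution, such as i.i.d.\ biased
coins. All signs are $\tau_i=+1$, the regions need only satisfy (R2), and $\Gamma$ is the group of
permutations.
\end{itemize}
Negative guesses are still available in the unsigned case. For real weights $t_1\ge\dots\ge t_m$ of
either sign, the set $\{z:\sum_k\max\{0,t_kz_k\}\ge v\}$ satisfies (R2).

In the next definition, $L$ stands for the likelihood of a fixed output and $F$ for the indicator
of rejection, both as functions of the input.

\begin{definition}
Let $L,F,L',F':C\to[0,\infty)$. We say that $(L',F')$ \emph{improves on} $(L,F)$ if, for every edge
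$(s,s')$ and every $\lambda\ge0$,
\begin{align}
 \sum_{g\in\Gamma}L'(gs)&=\sum_{g\in\Gamma}L(gs),\label{eq:i1}\\
 \sum_{g\in\Gamma}\big(L'(gs)-\lambda L'(gs')\big)_+&\le\sum_{g\in\Gamma}\big(L(gs)-\lambda L(gs')\big)_+,\label{eq:i2}\\
 \sum_{x\in C}\pi(x)L'(x)F'(x)&\ge\sum_{x\in C}\pi(x)L(x)F(x).\label{eq:i3}
\end{align}
\end{definition}

This relation is transitive. Also, $(L\circ g,F\circ g)$ improves on $(L,F)$ for every $g\in\Gamma$.

Let $u$ be one of the vectors $\mathbf e_j-\mathbf e_{j+1}$ or, in the signed case only,
$\mathbf e_i$. Let $\rho\in\Gamma$ be the reflection in $u^\perp$; it swaps coordinates $j,j+1$ or
negates coordinate $i$, respectively. The \emph{polarization} of $L$ by $u$ is
\[ L^u(x)=\begin{cases}\max\{L(x),L(\rho x)\}&\text{if }\langle u,x\rangle\ge0,\\
 \min\{L(x),L(\rho x)\}&\text{if }\langle u,x\rangle\le0.\end{cases} \]
The two cases agree when $\langle u,x\rangle=0$, since then $\rho x=x$. Note that $L$ and its mirror
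image $L\circ\rho$ have the same polarization.

\begin{lemma}\label{lem:polar}
$(L^u,F^u)$ improves on $(L,F)$.
\end{lemma}

\begin{proof}
Polarization only exchanges values within pairs $\{x,\rho x\}$, which gives \eqref{eq:i1}. On each
pair, $\pi$ is constant and the larger value of $L$ is matched with the larger value of $F$. This
gives \eqref{eq:i3}.

For \eqref{eq:i2}, pair $g$ with $\rho g$. It suffices to show that the total contribution of an
edge $(x,x')$ and its mirror image $(\rho x,\rho x')$ does not increase. Suppose first that $x$ and
$x'$ lie strictly on opposite sides of $u^\perp$. They differ in just one coordinate, so
$u=\mathbf e_i$ and $x'=\rho x$. The contribution is then symmetric in $L(x)$ and $L(x')$, and it
does not change.

Otherwise, after exchanging the two edges if necessary, both $\langle u,x\rangle$ and
$\langle u,x'\rangle$ are nonnegative. Put $a=L(x)$, $a'=L(\rho x)$, $b=\lambda L(x')$, and
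$b'=\lambda L(\rho x')$. We need
\[ (\max\{a,a'\}-\max\{b,b'\})_++(\min\{a,a'\}-\min\{b,b'\})_+\le(a-b)_++(a'-b')_+ . \]
By symmetry assume $a\ge a'$. If $b\ge b'$, the two sides are equal. If $b<b'$, then $a-b'$ and
$a'-b$ lie between $a'-b'$ and $a-b$ and have the same sum as those two numbers. The inequality
follows from the convexity of $x\mapsto x_+$.
\end{proof}

The next lemma is the key step. One fixed sequence of polarizations turns \emph{every} adaptive
strategy into the trivial one, which has $\tau_i=+1$ and $\sigma_i=i$. The sequence performs an
insertion sort, starting from the last canary visited.

\begin{lemma}\label{lem:sort}
Fix an output and a region $A$, and suppose the canaries are visited in the order $1,\dots,m$. Let
$F(s)$ be the indicator that $Z\in A$ when $S=s$. For $i=m,m-1,\dots,1$, polarize successively by
\begin{equation}\label{eq:round}
 \mathbf e_i,\quad\mathbf e_i-\mathbf e_{i+1},\quad\mathbf e_{i+1}-\mathbf e_{i+2},\quad\dots,\quad
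 \mathbf e_{m-1}-\mathbf e_m,
\end{equation}
omitting $\mathbf e_i$ in the unsigned case. This transforms $F$ into the indicator $\mathbf 1_A$.
\end{lemma}

\begin{proof}
For $i\in[m+1]$, consider the hybrid auditor that follows the given strategy on canaries
$1,\dots,i-1$, and then gives canaries $i,\dots,m$ the sign $+1$ and the unused ranks in increasing
order. Let $F_i$ be its indicator of rejection. Thus $F_{m+1}=F$ and $F_1=\mathbf 1_A$. We show that
\eqref{eq:round} transforms $F_{i+1}$ into $F_i$.

The reflections in \eqref{eq:round} do not change $s_1,\dots,s_{i-1}$, so we may work on one subcube
where these bits are fixed. They determine the auditor's choices for canaries $1,\dots,i$, and hence
all choices of the hybrid that defines $F_{i+1}$. So on this subcube
\[ F_{i+1}(s)=\mathbf 1_A(gs) \]
for a single $g=(\tau,\sigma)$, with $\tau_j=+1$ for $j>i$ and $\sigma_{i+1}<\dots<\sigma_m$.

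Consider the signed case. If $\tau_i=+1$, then $\mathbf 1_A(gs)$ is nondecreasing in $s_i$ by (R1),
so polarizing by $\mathbf e_i$ leaves it unchanged. Negating $\tau_i$ gives its mirror image. Thus
the effect of this polarization is to set $\tau_i=+1$. In both cases we now have $\tau_j=+1$ for all
$j\ge i$.

Next let $j\ge i$. If $\sigma_j<\sigma_{j+1}$, then (R2) says that $\mathbf 1_A(gs)$ is at least as
large at $(s_j,s_{j+1})=(+1,-1)$ as at $(-1,+1)$. So polarizing by $\mathbf e_j-\mathbf e_{j+1}$
leaves it unchanged. Exchanging $\sigma_j$ and $\sigma_{j+1}$ gives its mirror image. Thus the effect
of this polarization is to put $\sigma_j$ and $\sigma_{j+1}$ in increasing order. Doing so for
$j=i,\dots,m-1$ inserts $\sigma_i$ into the sorted list, and the result is $F_i$.
\end{proof}

\begin{proposition}[General Form of Main Result]\label{prop:general}
In either the signed or the unsigned case, take any algorithm $M$ and any adaptive auditor with
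regions in $\cA$. There are an algorithm $M^*$ and an oblivious auditor with regions in $\cA$ whose
rejection probability is at least as large, and such that
\[ H_\lambda\big(M^*(s)\,\|\,M^*(s')\big)\le\frac1{|\Gamma|}\sum_{g\in\Gamma}
 H_\lambda\big(M(gs)\,\|\,M(gs')\big) \]
for every edge $(s,s')$ and every $\lambda\ge0$. In particular, $M^*$ satisfies every approximate DP,
$f$-DP, or R\'enyi DP guarantee that $M$ satisfies.
\end{proposition}

\begin{proof}
Let $L_y(s)$ be the density of $M(s)$ at $y$ with respect to $\mu=\sum_sM(s)$. Let $F_y(s)$ be the
indicator of rejection when $Y=y$ and $S=s$. Then
\begin{equation}\label{eq:reject}
 \PP[Z\in A_Y]=\int\sum_s\pi(s)L_y(s)F_y(s)\,\mathrm d\mu(y).
\end{equation}
For each $y$, permute the coordinates so that the visiting order is $1,\dots,m$. Then apply the
polarizations of Lemma \ref{lem:sort} to both $L_y$ and $F_y$. By Lemmas \ref{lem:polar} and
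\ref{lem:sort}, we obtain a pair $(L_y^*,\mathbf 1_{A_y})$ that improves on $(L_y,F_y)$. The function
$L_y^*$ is measurable in $y$, and it depends only on $L_y$ and the visiting order.

Let $M^*(s)$ output a pair $(y,g)\in\mathcal Y\times\Gamma$ with density
\begin{equation}\label{eq:Mstar}
 L_y^*(gs)/|\Gamma|
\end{equation}
with respect to $\mu$ times counting measure. By \eqref{eq:i1}, this integrates to $1$. We have
\begin{equation}\label{eq:Hstar}
 H_\lambda\big(M^*(s)\,\|\,M^*(s')\big)=\frac1{|\Gamma|}\int\sum_{g\in\Gamma}
 \big(L_y^*(gs)-\lambda L_y^*(gs')\big)_+\,\mathrm d\mu(y),
\end{equation}
so \eqref{eq:i2} gives the stated inequality. The claim about R\'enyi DP follows from
\eqref{eq:renyi}.

On output $(y,g)$, the new auditor uses the region $A_y$ and the signs and ranks of $g$, so that
$Z=gS$. Since $\pi$ is $\Gamma$-invariant, the pair $(y,Z)$ has density
\begin{equation}\label{eq:law}
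 \frac1{|\Gamma|}\sum_{g\in\Gamma}\pi(g^{-1}z)L_y^*(z)=\pi(z)L_y^*(z).
\end{equation}
By \eqref{eq:i3}, its rejection probability is at least \eqref{eq:reject}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In the signed case, $\Gamma$ acts transitively on points and on edges. So \eqref{eq:i1} and
\eqref{eq:i2} say that $L_y^*(C)=L_y(C)$ and $\cE_\lambda(L_y^*)\le\cE_\lambda(L_y)$. Define
\[ \nu_A=2^{-m}\int_{\{y\,:\,A_y=A\}}L_y^*\,\mathrm d\mu(y). \]
The total mass is $1$. As $\cE_\lambda$ is convex and positively homogeneous,
\begin{equation}\label{eq:average}
 \frac1m\sum_{A\in\cA}\cE_\lambda(\nu_A)\le\frac1{m2^m}\int\cE_\lambda(L_y)\,\mathrm d\mu(y)
 =\frac1{m2^m}\sum_{\text{edges }(s,s')}H_\lambda\big(M(s)\,\|\,M(s')\big).
\end{equation}
Hence the collection is admissible. By \eqref{eq:i3} and \eqref{eq:reject},
$\PP[Z\in A_Y]\le\sum_A\nu_A(A)$. The distribution $\nu=\sum_A\nu_A$ is admissible as well. Since
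$L_y^*$ does not depend on the region, the same argument with a fixed regular $A$ in place of $A_y$
gives $\PP[Z\in A]\le\nu(A)$. This proves part 1.

For part 2, use \eqref{eq:Mstar} with $y$ ranging over $\cA$, counting measure in place of $\mu$, and
$L_A^*=2^m\nu_A$. This is a probability distribution because the total mass is $1$. By
\eqref{eq:Hstar}, on every edge $H_\lambda$ equals $\frac1m\sum_A\cE_\lambda(\nu_A)$, so the
algorithm satisfies $\cG$. By \eqref{eq:law}, the region and $Z$ have the required joint law.
\end{proof}

\begin{remark}[R\'enyi DP]
Both \eqref{eq:average} and the equality in part 2 hold for all $\lambda\ge0$, so we may integrate
them using \eqref{eq:renyi}. Thus Theorem \ref{thm:main} holds for $(\gamma,\check\eps)$-R\'enyi DP
when the privacy constraint in \eqref{eq:adm} is replaced by
$\sum_A\sum_{(z,z')}\nu_A(z)^\gamma\nu_A(z')^{1-\gamma}\le me^{(\gamma-1)\check\eps}$, the inner sum
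being over edges. Integrating \eqref{eq:levels} shows that Corollary \ref{cor:ternary} holds with
\eqref{eq:Q} replaced by
\[ m-r+\sum_{w=1}^r\big(a_w^\gamma b_w^{1-\gamma}+b_w^\gamma a_w^{1-\gamma}\big)
 \le m\,e^{(\gamma-1)\check\eps}. \]
An audit of R\'enyi DP was requested in \cite[\S7]{SNJ}.
\end{remark}

So far the visiting order has been fixed by the output. If the weights are fixed by the output
instead, then the order can be chosen adaptively. This needs a different rearrangement.

\begin{proposition}[Variant of Main Result]\label{prop:variant}
Let $S$ be uniform. Suppose the auditor uses $Y$ to choose all the ranks and a region of the form
\eqref{eq:halfspace}. It then chooses adaptively which canary to visit next and which sign to guess.
The conclusion of Proposition \ref{prop:general} and the bound \eqref{eq:main} still hold.
\end{proposition}

\begin{proof}
Fix an output, with likelihood $L$ and region $A=A_{t,v}$, and relabel so that $\sigma_i=i$. Let $R$
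be the set of inputs on which the auditor rejects. The two preceding proofs apply once we find $L^*$
such that $(L^*,\mathbf 1_A)$ improves on $(L,\mathbf 1_R)$.

Identify $z\in C$ with the monomial $\prod_{i:z_i=-1}x_i$, and give it degree $\sum_{i:z_i=-1}t_i$.
Let $K=\sum_it_i-v$. Then $A$ is the set of monomials of degree at most $K$, and $R$ is the set of
inputs on which the wrong guesses have total weight at most $K$. Order the monomials by degree,
breaking ties lexicographically by exponent vector. For $B\subseteq C$, let $B^*\subseteq C$ consist
of the monomials that, as functions on $B$, are not linear combinations of earlier monomials. We need
three facts.

\emph{(a) $|B^*|=|B|$, and $B\subseteq B'$ implies $B^*\subseteq(B')^*$.}
Indeed, $B^*$ is a basis for the functions on $B$, and a linear relation on $B'$ also holds on $B$.

\emph{(b) If $B$ is invariant under flipping coordinate $i$, then so is $B^*$.}
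Among the monomials without $x_i$, let $U$ consist of those that are independent on $B$ of the
earlier monomials without $x_i$. Then $|U|=|B|/2$. Multiplication by $x_i$ preserves the order of
these monomials. So if $\chi$ is free of $x_i$ and $\chi\notin U$, then neither $\chi$ nor $x_i\chi$
is in $B^*$. Hence $B^*\subseteq U\cup x_iU$, and equality holds by counting.

\emph{(c) $R^*\subseteq A$.}
It suffices to show that every function $\phi$ on $R$ is a combination of monomials of degree at most
$K$. We prove this for all strategies and all real $K$ by induction on the number of canaries. It is
trivial if $K<0$, as $R$ is then empty, or if there are no canaries. Suppose the first guess is
$\tau_i$ for canary $i$. By induction, on $R\cap\{x_i=\tau_i\}$ we have $\phi=P$, where $P$ is free of
$x_i$ and has degree at most $K$. Likewise, on $R\cap\{x_i=-\tau_i\}$ we have $\phi-P=P'$, where $P'$
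is free of $x_i$ and has degree at most $K-t_i$. Then $\phi=P+\frac12(1-\tau_ix_i)P'$ on $R$.

Now let $B_\theta=\{s:L(s)>\theta\}$ and $L^*=\int_0^\infty\mathbf 1_{B_\theta^*}\,\mathrm d\theta$.
By (a), $\{L^*>\theta\}=B_\theta^*$ and $L^*(C)=L(C)$, which is \eqref{eq:i1}. By (a) and (c),
\[ |B_\theta\cap R|=|(B_\theta\cap R)^*|\le|B_\theta^*\cap A|. \]
Integrating over $\theta$ gives \eqref{eq:i3}.

For \eqref{eq:i2}, first let $\lambda\ge1$, and write $s^i$ for $s$ with coordinate $i$ flipped. Then
\[ \cE_\lambda(L)=\sum_{i=1}^m\int_0^\infty\big|\{s\in B_\theta:s^i\notin B_{\theta/\lambda}\}\big|\,\mathrm d\theta . \]
Fix $i$ and $\theta$, and let $V=\{s:s,s^i\in B_{\theta/\lambda}\}$. Since
$B_\theta\subseteq B_{\theta/\lambda}$, the integrand equals $|B_\theta\setminus V|$. By (a) and (b),
$V^*$ is contained in $B_{\theta/\lambda}^*$ and is invariant under flipping coordinate $i$. So the
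corresponding integrand for $L^*$ is at most
\[ |B_\theta^*\setminus V^*|\le|B_\theta^*|-|(B_\theta\cap V)^*|=|B_\theta\setminus V|. \]
Thus $\cE_\lambda(L^*)\le\cE_\lambda(L)$. The case $0<\lambda<1$ follows from the identity
$\cE_\lambda(L)=(1-\lambda)mL(C)+\lambda\cE_{1/\lambda}(L)$, and the case $\lambda=0$ follows from
\eqref{eq:i1}.
\end{proof}

\subsection{A Single Worst-Case Distribution}

Under pure DP, one distribution (the binomial) is the worst case at every threshold. For $\delta>0$,
the extremal distribution in Corollary \ref{cor:analytic} changes with $v$. A single worst case
reappears, for every guarantee, if we pass to the increasing convex order. It even covers auditors
who do not commit to a list of weights in advance. Define
\[ \psi(x)=\inf_{(\eps,\delta)\in\cG}\,(e^\eps x+m\delta),\qquad
 \bar a_k=\sum_{w=k}^ra_w,\qquad\bar b_k=\sum_{w=k}^rb_w . \]

\begin{theorem}[Worst Case in Convex Order]\label{thm:convex}
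Fix a guarantee $\cG$ and $r\in[m]$. If $\psi(0)<r$, there is a unique distribution $q^*$ on
$\{0,\dots,r\}$ satisfying
\begin{equation}\label{eq:recursion}
 \bar a_k=\psi(\bar b_k)\qquad\text{for all }k\in[r].
\end{equation}
If $\psi(0)\ge r$, let $q^*$ be the point mass at $r$. Let $W^*\sim q^*$.

Let $M$ satisfy $\cG$. Suppose the auditor visits the canaries in an order chosen from $Y$ and
adaptively picks $T_i\in[-1,1]$ before seeing $S_i$, subject to $\|T\|_1\le r$. Then
\[ \EE[\phi(W)]\le\EE[\phi(W^*)]\qquad\text{for every nondecreasing convex }\phi:\mathbb R\to\mathbb R. \]
Moreover, $W\sim q^*$ for some algorithm satisfying $\cG$ and some oblivious auditor.
\end{theorem}

\begin{proof}
If $\psi(0)\ge r$, the inequality is trivial. The left side of \eqref{eq:Q} then equals
$r\le m\delta$ for $q^*$, so Corollary \ref{cor:ternary} gives the last claim. Assume now that
$\psi(0)<r$.

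\emph{Existence.} The function $\psi$ is concave and continuous on $[0,\infty)$, and $\psi(x)-x$ is
nonnegative and nondecreasing. So $\psi$ has a continuous increasing inverse on $[\psi(0),\infty)$.
Given $x\ge\psi(0)/r$, set $q_r=x$ and $\bar b_{r+1}=0$. For $k=r,\dots,1$, set
\[ q_{k-1}=\frac{\psi^{-1}(\bar a_k)-\bar b_{k+1}}{r-k+1}. \]
The right side involves only $q_k,\dots,q_r$, and this choice enforces \eqref{eq:recursion}. The
entries are continuous in $x$. At $x=\psi(0)/r$ all entries other than $q_r$ vanish, so their sum is
less than $1$. For larger $x$ all entries are positive by induction, and at $x=1$ their sum exceeds
$1$. Some intermediate $x$ therefore gives a distribution $q^*$ with positive entries.

\emph{$q^*$ belongs to $\cQ$.} For $k<r$, the ratio $a_k/b_k$ is the slope of the chord of $\psi$ over
$[\bar b_{k+1},\bar b_k]$. The ratio $a_r/b_r$ is at least the slope over $[0,\bar b_r]$. By
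concavity, $1\le a_1/b_1\le\dots\le a_r/b_r$. So the left side of \eqref{eq:Q} is either $0$ or
$\bar a_k-e^\eps\bar b_k$ for some $k$. The latter is at most $m\delta$ by \eqref{eq:recursion}.
Corollary \ref{cor:ternary} now gives the last claim of the theorem.

\emph{$q^*$ is the largest element of $\cQ$.} Every $q\in\cQ$ satisfies $\bar a_k\le\psi(\bar b_k)$
for all $k$. Let $\Pi(j)=\sum_wq_w(w-j)_+$. Comparing the coefficients of each $q_w$ shows that, for
$0\le j<r$,
\[ \bar a_{j+1}=(j+1)\Pi(j)-j\,\Pi(j+1),\qquad\bar b_{j+1}=(r-j)\Pi(j-1)-(r-j+1)\Pi(j). \]
Mark the same quantities for $q^*$ with a star, and let $\Delta=\Pi-\Pi^*$ on $\{-1,0,\dots,r\}$. We
have $\Delta(r)=0$ and $\Delta(-1)=\Delta(0)$. So if $\Delta$ has a positive maximum, it is attained
at some $0\le j<r$. At this $j$,
\begin{align*}
 \bar a_{j+1}-\bar a^*_{j+1}&=\Delta(j)+j\,\big(\Delta(j)-\Delta(j+1)\big)>0,\\
 \bar b^*_{j+1}-\bar b_{j+1}&=\Delta(j)+(r-j)\big(\Delta(j)-\Delta(j-1)\big)>0.
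\end{align*}
Hence $\bar a_{j+1}>\psi(\bar b^*_{j+1})\ge\psi(\bar b_{j+1})$, a contradiction. So $\Pi\le\Pi^*$.
Applying this argument in both directions to two solutions of \eqref{eq:recursion} proves uniqueness.
On $\{0,\dots,r\}$, a nondecreasing convex $\phi$ is a constant plus a nonnegative combination of the
functions $(w-j)_+$. Therefore $\sum_wq_w\phi(w)\le\EE[\phi(W^*)]$.

\emph{Real weights.} We round the weights online by systematic sampling \cite{Madow}. Number the
canaries in visiting order, let $c_i=\sum_{j\le i}|T_j|$, and draw $U$ uniformly from $[0,1)$. A new
auditor simulates the given one. It guesses the sign of $T_i$ if $[c_{i-1},c_i)$ meets $U+\mathbb Z$,
and abstains otherwise. It makes at most $r$ guesses, and its score $W'$ satisfies
$\EE[W'\mid S,Y]=W$. By Jensen's inequality, $\EE[\phi(W)]\le\EE[\phi(W')]$. By Corollary
\ref{cor:ternary}, $W'$ is dominated by some $q\in\cQ$, so $\EE[\phi(W')]\le\EE[\phi(W^*)]$.
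\end{proof}

Markov's inequality turns this into an explicit tail bound for real weights:
\[ \PP[W\ge v]\le\inf_{c<v}\frac{\EE[(W^*-c)_+]}{v-c}. \]
The theorem also combines several runs. Suppose each of $n$ runs uses fresh coins and meets the
hypotheses conditionally on the earlier runs. Replacing the scores one at a time, starting from the
last, shows that their sum is dominated in the increasing convex order by a sum of $n$ independent
copies of $W^*$. Independent runs of the extremal algorithm achieve equality.

\section{Examples}\label{sec:examples}

\paragraph{One pair of parameters.}
Let $\cG=\{(\eps,\delta)\}$ with $m\delta<r$. Substituting into \eqref{eq:recursion} shows that $W^*$
equals $r$ with probability $m\delta/r$ and is drawn from $\Bin(r,p)$ otherwise. When $r=m$, this is
randomized response together with a single failure event of probability $\delta$.

\paragraph{Independent channels are not the worst case.}
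In the previous example take $\eps=0$, $0<\delta<1$, and $r=m\ge2$. All guesses are correct with
probability $\delta+(1-\delta)2^{-m}$. Independent $(0,\delta)$-DP channels achieve only
$(\delta+(1-\delta)/2)^m$, which is strictly smaller by convexity. So \cite[Theorem 1]{XWXTW} does not
hold as stated.

\paragraph{Using the whole guarantee helps.}
Let $m=r=2$ and $\cG=\{(\log3,0),(0,2/5)\}$. Taken separately, the two pairs give the optimal bounds
$\PP[W=2]\le9/16$ and $\PP[W=2]\le11/20$. Taken together, they give $\psi(x)=\min\{3x,x+4/5\}$ and
$(q_0^*,q_1^*,q_2^*)=(1/8,\,7/20,\,21/40)$. Choosing $\phi(w)=(w-1)_+$ shows that the optimal bound is
$21/40$, which is below both.

\paragraph{The recursion of \cite{MMC} is not exact.}
Let $m=r=3$ and $v=2$, with perfect privacy. Starting from a candidate probability $\eta$, the
recursion in \cite[Algorithm 3]{MMC} ends with the condition $5\eta/3\ge1$. It therefore certifies
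$\PP[W\ge2]\le3/5$. Corollary \ref{cor:ternary} gives the true value, $1/2$.

\section{Discussion}

A one-run auditor can use the membership of earlier canaries to remove their interference with later
ones. We have shown that doing so requires no correction to the significance level, and we have
determined that level exactly.

\textbf{Limitations:}
Theorem \ref{thm:main} allows adaptive ranks, and Proposition \ref{prop:variant} allows an adaptive
visiting order. We have not proved the bound for $\delta>0$ when both are adaptive at once. The
program \eqref{eq:main} is small for unweighted guesses, but it has exponentially many variables in
general. Finally, our results are theoretical. We have not measured how much feedback helps on trained
models.

\textbf{Directions for further work:}
\begin{itemize}
\item \textbf{Adaptive order \& ranks:} Does \eqref{eq:main} hold when the auditor chooses both? This
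would follow from one rearrangement that does the work of both Lemma \ref{lem:sort} and Proposition
\ref{prop:variant}.
\item \textbf{Computation:} Can \eqref{eq:main} be approximated efficiently for arbitrary weights, or
for a union over many numbers of guesses?
\item \textbf{Choosing the test:} Our bound cannot be improved for a given family of regions. It
remains to find the regions with the most power against algorithms such as DP-SGD.
\end{itemize}

\end{document}
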